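# Regime switching in regenerative time-series: the smallest change that can be located

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the regenerative vector autoregressive model, a network of $p$ sections is observed on $n$ independent days, and each section is predicted from at most $s$ sections. We ask how small a within-day switch of the coefficient matrix can be and still be located. Measured by its effect on the prediction risk, the answer is
$$\frac{\sqrt s}{n}+\Big(\frac{s\log p}{n}\Big)^{3/2}$$
up to constants, for $p\ge n^7$ and $n\ge s\log^9p$. This is of smaller order than the LASSO excess risk $s\log(p)/n$, at which cross-validation can be blind to the switch. Known or constant covariances would allow the rate $1/n$, so both terms are the cost of an unknown covariance that drifts during the day. The optimal procedure handles any number of switches. It relies on a new out-of-sample approximate inverse for unstructured covariance matrices.

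## 1 Introduction

Road traffic starts afresh every morning. Bouchouia and Portier (2019) use this fact to model a road network by $n$ independent copies of a short series $W_0,\dots,W_T\in\mathbb R^p$, in which $W_t$ is predicted by $b_t+AW_{t-1}$ with a row-sparse matrix $A$. They allow $A$ to change at an unknown instant $t^\star$, which they select by cross-validating LASSO fits. They prove consistency when the correct instant improves the risk by a fixed amount. For bounded sparsity, their deviation bound also covers improvements much larger than $\sqrt{\log(p)/n}$.

This paper determines the smallest improvement for which $t^\star$ can be found. With $s$ nonzero coefficients per row, a natural guess is the LASSO excess risk
$$\rho=\frac{s\log p}{n}.$$
The available results support this guess. For a single autoregressive trajectory, the signal condition of Wang et al. (2019) amounts to at least $\rho$ in the present normalization. Tests for a change in a high-dimensional regression (Charbonnier et al., 2015; Zhu and Bradic, 2016; Gao and Wang, 2022; Cho et al., 2024) treat one response at a time, and for one response and $p\ge n^2$ no test goes below $\min(\rho,n^{-1/2})$ (Verzelen, 2012). Li (2026) has many responses but a fixed number of predictors.

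Two features of the regenerative model change the answer. First, the $p$ regressions switch at the same instant, so weak evidence can be pooled across sections. Second, a day is not a stationary stretch: the covariance of $W_t$ may move with $t$ while $A$ does not. Such a drift can imitate a switch, which invalidates the usual pooling by quadratic U-statistics (Li and Chen, 2012). We show that the two effects balance at
$$\delta^\star=\frac{\sqrt s}{n}+\rho^{3/2}.$$
The contributions are the following.

1. We give a procedure that recovers all the switches when their size is a large multiple of $\delta^\star$. It needs neither Gaussianity nor a Markov property, and neither the covariances nor their inverses need be sparse. A polynomial-time version has the same guarantee when $(s\log p)^3\le n$.
2. We prove that, at a small multiple of $\delta^\star$, no procedure can choose between two given instants appreciably better than a coin.
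3. For any well-conditioned covariance $\Sigma$, we compute from $n$ observations a matrix $M$ of bounded spectral norm such that all entries of $\Sigma M-I$ are $O(\sqrt{\log(p)/n})$.

Several ideas come from earlier work. Correcting the LASSO by an approximate inverse follows Javanmard and Montanari (2014); see Deshpande et al. (2018) for an online construction. Those matrices invert the empirical design, whereas we need to invert the population covariance. For this we use approachability (Blackwell, 1956) with exponential weights (Cesa-Bianchi and Lugosi, 2006). The term $\sqrt s/n$ is analogous to the cost of an unknown variance in the Gaussian sequence model, found by Carpentier and Verzelen (2019), who also use statistics based on characteristic functions. The lower bound combines moment matching (Lepski et al., 1999), hidden perturbations of the design (Cai and Guo, 2017), and the dominance of pairwise terms familiar from the broken sample problem (Bai and Hsing, 2005).

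Section 2 sets the framework. Section 3 presents the procedure and Section 4 the lower bound. The proofs are in the Appendix.

## 2 Probabilistic framework

Let $W=(W_0,\dots,W_T)$ describe one day. The integer $T\ge2$ is fixed, while $p$ and $s\ge2$ may depend on $n\to\infty$. Put $\Sigma_t=\operatorname{Cov}(W_t)$ and let $\mathbf w$ be the vector stacking the $W_t-EW_t$. We write $\|\cdot\|$ for the Euclidean and spectral norms and $\|\cdot\|_F$ for the Frobenius norm. Fix $\kappa\ge2$.

**Assumption 1 (daily regeneration).** The days $W^{(1)},\dots,W^{(n)}$ are independent copies of $W$.

**Assumption 2 (regular days).** For every $t$, every vector $x$ and every matrix $B$,
$$\Sigma_t\succeq I/\kappa,\qquad Ee^{\langle x,\mathbf w\rangle}\le e^{\kappa\|x\|^2/2},\qquad \operatorname{Var}(\mathbf w^\top B\mathbf w)\le2\kappa^2\|B\|_F^2 .$$

Every Gaussian day whose covariance has its spectrum in $[1/\kappa,\kappa]$ satisfies Assumption 2. Unlike a bound on each coordinate, this assumption excludes networks made of copies of a few sections, for which pooling would bring nothing.

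The best linear predictor of $W_t$ from $W_{t-1}$ has matrix $A_t=\operatorname{Cov}(W_t,W_{t-1})\Sigma_{t-1}^{-1}$. Since $A_t\Sigma_{t-1}A_t^\top\preceq\Sigma_t\preceq\kappa I$, we have $\|A_t\|\le\kappa$.

**Assumption 3 (sparsity).** Every row of every $A_t$ has at most $s$ nonzero entries.

**Assumption 4 (high dimension).** $p\ge n\ge s\log^3p$.

For $1\le t<T$, define the size of the jump and the set of switches by
$$\delta_t=p^{-1}\|A_{t+1}-A_t\|_F^2,\qquad \mathcal J=\{t:\delta_t>0\}.$$
Let $\mathcal P(\delta)$ be the set of laws that satisfy Assumptions 2 and 3 and have $\delta_t\ge\delta$ for all $t\in\mathcal J$. When there is at most one switch we call it $t^\star$, with $t^\star=T$ if there is none.

Let $R_t$ be the smallest value of the risk $p^{-1}\sum_jE\|W_j-b_j-B_jW_{j-1}\|^2$ when the $b_j$ are free and $B_j$ takes one value for $j\le t$ and one for $j>t$. The jump is equivalent to the risk gap considered by Bouchouia and Portier.

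**Proposition 1.** *Under Assumption 2, if $\mathcal J=\{t^\star\}$, then for all $t\ne t^\star$,*
$$\delta_{t^\star}/(2\kappa)\le R_t-R_{t^\star}\le T\kappa\,\delta_{t^\star}.$$

Assumption 1 is in force from now on. Unless stated otherwise, $c$ and $C$ denote positive constants depending only on $\kappa$ and $T$.

## 3 Locating the switches

### 3.1 Two benchmarks

The cross-validation rule of Bouchouia and Portier fits a LASSO with intercepts and penalty $2\lambda\|A\|_1$ on each side of a candidate instant. It uses a fixed number of folds, and its theory takes $\lambda$ of order $\sqrt{n\log p}$. With this tuning it can miss jumps of order $\rho$.

**Proposition 2.** *Suppose that Assumption 4 holds and that $\lambda\ge C\sqrt{n\log p}$ with $C$ large enough. For each $t^\star<T$ and large $n$, there is a law in $\mathcal P(\rho/4)$ switching at $t^\star$ under which, with probability tending to one, all candidate instants have the same cross-validated risk.*

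In contrast, the problem is much easier without an unknown drift. The next result is a direct application of the U-statistic method of Li and Chen (2012), and it does not use sparsity.

**Proposition 3.** *Suppose that Assumption 2 holds, that $n\ge4$, and that $\Sigma_0,\dots,\Sigma_{T-1}$ are either known or all equal. For $L$ large enough, there is an estimate equal to $\mathcal J$ with probability at least $1-C/L$ whenever all nonzero jumps are at least $L/n$.*

### 3.2 An approximate inverse

For a $p\times p$ matrix $B$, let $|B|_d$ be the maximum of $|u^\top Bv|$ over $d$-sparse unit vectors $u,v$. Choose a $1/4$-net of size at most $9^d$ in the unit sphere of each support of size $d$. Let $\mathcal G_d$ be the set of matrices $\pm uv^\top$ with $u,v$ in the union of these nets. The usual net argument gives
$$p\le|\mathcal G_d|\le2(9p)^{2d},\qquad |B|_d\le2\max_{G\in\mathcal G_d}\langle G,B\rangle. \tag{1}$$

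Given vectors $x_1,\dots,x_N$, put $\mu=\sqrt{\log|\mathcal G_d|/N}$ and repeat the following for $i=1,\dots,N$.

- Let $\bar G_i$ be the average of the $G\in\mathcal G_d$ with weights proportional to $\exp\{\mu\sum_{j<i}g_j(G)\}$.
- Take a polar decomposition $\bar G_i=P_iO_i$, with $P_i\succeq0$ and $O_i$ orthogonal.
- Set $M_i=-\kappa O_i$ and $g_i(G)=\langle G,x_ix_i^\top M_i-I\rangle$.

The output is $M=N^{-1}\sum_iM_i$.

**Proposition 4.** *Let the $x_i$ be independent copies of a centered vector $x$ with covariance $\Sigma\succeq I/\kappa$, such that $Ee^{\langle y,x\rangle}\le e^{\kappa\|y\|^2/2}$ for all $y$. If $d\log p\le cN$, then $\|M\|\le\kappa$ and, with probability at least $1-2/p$,*
$$|\Sigma M-I|_d\le C\sqrt{d\log(p)/N}.$$

### 3.3 The procedure

Let $N=\lfloor n/4\rfloor$. To remove the intercepts, replace the days by the $2N$ differences $(W^{(2i)}-W^{(2i-1)})/\sqrt2$, which we still denote by $W^{(i)}$. Split them into two batches of size $N$. For a vector $x$, put $\|x\|_*=\|x\|+\|x\|_1/\sqrt s$.

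On the first batch, compute for each $t$:

- the approximate inverse $\hat M_t$ of Section 3.2, from the vectors $W_t^{(i)}$;
- a minimizer $\tilde A_t$ of $\sum_i\|W_t^{(i)}-AW_{t-1}^{(i)}\|^2+2\lambda\|A\|_1$, where $\lambda=C\sqrt{N\log p}$ with $C$ large;
- a matrix $\hat A_t$ that minimizes the largest $\|\cdot\|_*$-norm of a row of $A-\tilde A_t$, subject to $\|A\|\le\kappa$.

On each day of the second batch, compute the score
$$\xi=\frac1{4\kappa^3}\Big\{(W_{t+1}-\hat A_tW_t)W_t^\top\hat M_t-(W_t-\hat A_tW_{t-1})W_{t-1}^\top\hat M_{t-1}\Big\}.$$
With $\mathrm i^2=-1$, combine the scores $\xi^{(1)},\dots,\xi^{(N)}$ into
$$\Phi_t=\sum_{k,l=1}^p\Big\{\operatorname{Re}\prod_{j=1}^N\Big(1+\frac{\mathrm i\,\xi^{(j)}_{kl}}{\sqrt N}\Big)-1+\frac1N\sum_{j<j'}\xi^{(j)}_{kl}\xi^{(j')}_{kl}\Big\}. \tag{2}$$
The estimate is $\hat{\mathcal J}=\{t:\Phi_t>\sqrt L\,p\,(n\delta^\star)^2/s\}$.

**Proposition 5.** *Suppose that Assumption 4 holds and take $d=s$. For every sufficiently large $L$,*
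$$\limsup_{n\to\infty}\ \sup_{P\in\mathcal P(L\delta^\star)}P(\hat{\mathcal J}\neq\mathcal J)\le C/L .$$
*If $(s\log p)^3\le n$, the same holds with $d=1$.*

With $d=1$, the procedure only involves convex programs and $O(n)$ singular value decompositions.

The exponent $3/2$ can be read from (2). An entry of the score with mean $\theta$ contributes about $\min(n^2\theta^4,n\theta^2)$ to the mean of $\Phi_t$. Without a switch, a row of the mean score can still have squared norm $\rho$, so a sum of squares would not improve on the LASSO. However, apart from its $s$ largest entries, this row has squared entries $O(\rho^2/s)$, whose squares sum to $O(\rho^3/s)$. A jump $\delta$ spread over $s$ entries gives $\delta^2/s$. The two agree at $\delta=\rho^{3/2}$.

## 4 Optimality

**Proposition 6.** *Suppose that $p\ge n^7$ and $n\ge s\log^3(p)\min(s,\log^6p)$. For every $\alpha>0$ there is $c=c(\alpha,T)>0$ such that, for any two distinct $t_0,t_1\in\{1,\dots,T\}$,*
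$$\liminf_{n\to\infty}\ \inf_{\hat t}\ \sup_P\ P(\hat t\ne t^\star)\ge\frac12-\alpha .$$
*The infimum is over all estimates. The supremum is over the Gaussian laws in $\mathcal P(c\delta^\star)$ with at most one switch and $t^\star\in\{t_0,t_1\}$.*

Taking $t_1=T$ shows that the switch cannot be detected. Taking $t_0,t_1<T$ shows that it cannot be located even when it is known to exist. Propositions 5 and 6 together answer our question.

**Corollary 1.** *Under the growth conditions of Proposition 6, fix an error level in $(0,1/2)$. The smallest $\delta$ for which $\mathcal J$ can be recovered at that level, uniformly over $\mathcal P(\delta)$, is of order $\sqrt s/n+(s\log(p)/n)^{3/2}$.*

The first term dominates when $s^2\log^3p\le n$, and the rate then does not involve $p$ at all. In particular, for bounded sparsity, which is the case studied by Bouchouia and Portier, the critical risk gap is $1/n$.

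## 5 Conclusion

In a regenerative model, a switch can be located when it is much smaller than the LASSO error on the matrices that it separates. We have found the exact order of the smallest such switch and traced it to the drift of the covariance during the day.

The results are asymptotic, and the procedure uses $s$ and $\kappa$. The condition $p\ge n^7$ is needed only for the lower bound and has not been optimized. We have not determined the rate when $s$ is within a polylogarithmic factor of $n$. We also do not know whether $\delta^\star$ is attainable in polynomial time when $(s\log p)^3\gg n$.

## Appendix A. Proofs of the stated results

Write $\ell=\log p$. In asymptotic statements, $n$ is taken large enough.

Differencing preserves the covariances and the bound on the moment generating function. It also preserves the last part of Assumption 2. Indeed, for symmetric $B$, the quadratic form of $(\mathbf w-\mathbf w')/\sqrt2$ is $\frac12\mathbf w^\top B\mathbf w+\frac12\mathbf w'^\top B\mathbf w'-\mathbf w^\top B\mathbf w'$. These three terms are uncorrelated, and their variances sum to at most $2\kappa^2\|B\|_F^2$.

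### A.1 Proof of Proposition 1

With optimal intercepts, the risk of $(B_j)$ equals $R_{t^\star}+p^{-1}\sum_j\|(A_j-B_j)\Sigma_{j-1}^{1/2}\|_F^2$. If $t\ne t^\star$, then $B_{t^\star}=B_{t^\star+1}$, and these two indices contribute at least $\delta_{t^\star}/(2\kappa)$. Taking $B_j=A_1$ for all $j$ gives the upper bound. ∎

### A.2 Proof of Proposition 2

Let $s'\in(s/2,s]$ be a power of two. Let $H$ be block diagonal, with $\lfloor p/s'\rfloor$ Hadamard blocks of order $s'$ and zeros elsewhere. Put $A_t=\sqrt{\ell/n}\,H$ for $t\le t^\star$ and $A_t=0$ afterwards. Take $W_0\sim\mathcal N(0,I)$ and independent Gaussian innovations with covariance $I-A_tA_t^\top$. Since $\|A_t\|^2\le\rho\to0$, this law belongs to $\mathcal P(\rho/4)$.

The entries of $\operatorname{Cov}(W_t,W_{t-1})$ are at most $\sqrt{\ell/n}$ in absolute value. By Bernstein's inequality, with probability tending to one, on every training set and every time range, all empirically centered sums of response-covariate products are smaller than $C\sqrt{n\ell}$ in absolute value. Every LASSO matrix is then zero. Each candidate therefore predicts by the same training averages. ∎

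### A.3 Proof of Proposition 3

On the differenced days, put $\xi=W_{t+1}W_t^\top M_t-W_tW_{t-1}^\top M_{t-1}$, with $M_t=\Sigma_t^{-1}$ in the first case and $M_t=I$ in the second. Its mean $\Theta$ is $A_{t+1}-A_t$ or $(A_{t+1}-A_t)\Sigma_0$. Thus $\Theta=0$ if $\delta_t=0$, and $\|\Theta\|_F^2\ge p\delta_t/\kappa^2$ in general.

By Assumption 2, the covariance matrix of the entries of $\xi$ has spectral norm at most $C$. The average of $\langle\xi^{(j)},\xi^{(j')}\rangle$ over $j<j'$ therefore has mean $\|\Theta\|_F^2$ and variance at most $C(p^2/n^2+\|\Theta\|_F^2/n)$. Threshold it at $\sqrt L\,p/n$ and apply Chebyshev's inequality. ∎

### A.4 Proof of Proposition 4

The bound $\|M\|\le\kappa$ is immediate. Let $E_{i-1}$ denote expectation given $x_1,\dots,x_{i-1}$. Then $E_{i-1}g_i(G)=\langle G,\Sigma M_i-I\rangle$. Whatever the value of $\Sigma\succeq I/\kappa$,
$$\langle\bar G_i,\Sigma M_i-I\rangle=-\kappa\operatorname{tr}(P_i\Sigma)-\operatorname{tr}(P_iO_i)\le-\operatorname{tr}P_i+\operatorname{tr}P_i=0. \tag{3}$$

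Given the past, $g_i(\pm uv^\top)=\pm\{(u^\top x_i)(x_i^\top M_iv)-u^\top v\}$ has sub-exponential norm at most $C$. By (1), $\mu$ is small, so
$$E_{i-1}e^{\mu g_i(G)}\le1+\mu E_{i-1}g_i(G)+C\mu^2,\qquad E_{i-1}e^{\mu\{E_{i-1}g_i(G)-g_i(G)\}}\le1+C\mu^2 .$$
Average the first inequality with the weights of step $i$, use (3), and iterate. Iterate the second inequality for each $G$. This shows that both sums
$$\sum_Ge^{\mu\sum_{i\le N}g_i(G)}\qquad\text{and}\qquad\sum_Ge^{\mu\sum_{i\le N}\{E_{i-1}g_i(G)-g_i(G)\}}$$
have expectation at most $|\mathcal G_d|e^{CN\mu^2}=|\mathcal G_d|^{1+C}$.

With probability at least $1-2/p$, both are at most $|\mathcal G_d|^{2+C}$. Taking logarithms and adding gives $\langle G,\Sigma M-I\rangle\le2(2+C)\mu$ for every $G$. Conclude with (1). ∎

### A.5 Proof of Proposition 5

Sort the entries of a vector $x$ by magnitude and cut them into blocks of size $s$. This writes $x$ as a sum of $s$-sparse vectors whose norms add up to at most $\|x\|_*$. Hence
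$$|x^\top By|\le|B|_s\,\|x\|_*\|y\|_* . \tag{4}$$

**First batch.** The coordinates of $W_t-A_tW_{t-1}$ are sub-Gaussian with a bounded constant and are uncorrelated with $W_{t-1}$. By Bernstein's inequality and (1), two facts hold with probability tending to one. All residual-covariate sums are at most $\lambda/2$ in absolute value, and the empirical second moment matrices satisfy $|\hat\Sigma_t-\Sigma_t|_s\le C\sqrt\rho$.

Let $h$ be a row of $\tilde A_t-A_t$ and let $S$ be the support of that row of $A_t$. The basic LASSO inequality (Bickel et al., 2009) reads
$$Nh^\top\hat\Sigma_{t-1}h\le\lambda(3\|h_S\|_1-\|h_{S^c}\|_1).$$
It implies $\|h\|_*\le5\|h\|$. Then (4) gives $h^\top\hat\Sigma_{t-1}h\ge\|h\|^2/(2\kappa)$, and so $\|h\|_*\le C\sqrt\rho$. Since $A_t$ is feasible in the definition of $\hat A_t$, the rows $H_k$ of $H=A_t-\hat A_t$ satisfy
$$\|H_k\|_*\le C\sqrt\rho. \tag{5}$$

Put $B_t=\Sigma_t\hat M_t-I$, so that $\|B_t\|\le C$. By Proposition 4 and the inequality $|B|_s\le s|B|_1$, we have $|B_t|_s\le C\gamma$ with probability tending to one. Here $\gamma=\sqrt\rho$ if $d=s$, and $\gamma=\sqrt{s\rho}$ if $d=1$. In both cases of the proposition,
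$$\gamma\to0,\qquad\gamma\rho\le\delta^\star. \tag{6}$$
We condition on a first batch for which all these bounds hold.

**The score.** Fix $t$ and put $D=A_{t+1}-A_t$. The mean $\Theta$ of $\xi$ satisfies $\|\Theta\|\le1$ and
$$4\kappa^3\Theta=D+(D+H)B_t-HB_{t-1}. \tag{7}$$
For any matrix $G$, the variable $\langle G,\xi\rangle$ is a quadratic form in $\mathbf w$ whose matrix has Frobenius norm at most $C\|G\|_F$. Lemma 7 therefore applies. With $\psi(y)=y^2/(1+y)$, it gives
$$E\Phi_t\asymp\sum_{k,l}\psi(N\Theta_{kl}^2),\qquad\operatorname{Var}\Phi_t\le Cp^2 .$$
Let $\Psi=p(n\delta^\star)^2/s$, and note that $\Psi\ge p$.

**No switch at $t$.** By (4), (5) and (7), each row of $\Theta$ has squared norm at most $C\rho$, and its $s$ largest squared entries sum to at most $C\gamma^2\rho$. Each remaining squared entry is thus at most $C\gamma^2\rho/s$. Use $\psi(y)\le y$ on the largest entries and $\psi(y)\le y^2$ on the others. Since $n\rho\ge s$, (6) gives
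$$E\Phi_t\le Cp\,(n\gamma^2\rho+n^2\gamma^2\rho^2/s)\le C\Psi .$$

**A switch at $t$.** The row $D_k$ has a support of size at most $2s$. By (4), (5) and (7), the restriction of $4\kappa^3\Theta_k-D_k$ to this support has norm at most $C\gamma(\|D_k\|+\sqrt\rho)$. The sum of $\Theta_{kl}^2$ over the support of $D$ is therefore at least $cp\delta_t-Cp\gamma^2\rho\ge cp\delta_t/2$.

For at most $2sp$ nonnegative numbers, the Cauchy–Schwarz inequality gives $\sum\psi(y_j)\ge(\sum y_j)^2/(2sp+\sum y_j)$. Assumption 4 implies $n\delta^\star\le2s$. Since $\delta_t\ge L\delta^\star$,
$$E\Phi_t\ge cp\,\frac{(n\delta_t)^2}{s+n\delta_t}\ge cL\Psi/3 .$$

The threshold is $\sqrt L\,\Psi$ and the standard deviation is at most $C\Psi$. Chebyshev's inequality and a union bound over $t$ finish the proof. ∎

### A.6 Proof of Proposition 6

Let $\varepsilon\le10^{-4}/T$ be a small constant, and put
$$r=\lfloor s/2\rfloor,\quad \eta=\varepsilon\ell/n,\quad a=\sqrt{r\eta},\quad q=\lfloor p/6\rfloor,\quad m=\lfloor q/4\rfloor. \tag{8}$$
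Then $a\to0$ and $\eta\ell\to0$. Take $w$, $y^0$ and $y^1$ from Lemma 8.

Fix $\tau\in\{1,\dots,T\}$. We build two mixtures of laws on a network of $3q$ sections and show that they are close. The network has three groups $\mathcal Y,\mathcal U,\mathcal V$ of $q$ sections each. The sections of $\mathcal U\cup\mathcal V$ are called sources.

**Step 1: a random layout.** There are $m$ units, each with $K=1+3r+2n\le3n$ labelled slots. One slot, the target, is placed in $\mathcal Y$. Of the others, $2r$ are placed in $\mathcal U$ and $r+2n$ in $\mathcal V$. A layout is admissible if:

- the slots of a unit occupy distinct sections;
- each section of $\mathcal Y$ is used by at most one unit, and each source by at most $K$ units;
- the bipartite incidence graph of units and sections has no cycle of length 4 or 6.

Given any admissible placement of other slots, the second rule excludes at most $m\le q/4$ sections for a new slot. The other two rules exclude at most $K(1+K^2+K^4)\le q/4$. In particular, admissible layouts exist. Draw one uniformly. Then
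$$P(\text{a given slot occupies a given section}\mid\text{all other slots})\le2/q. \tag{9}$$

To unit $k$ we attach five vectors indexed by the sources. They are carried by disjoint sets of its slots and have independent random signs:

- $u_k^0$ and $u_k^1$ each have $r$ entries $\pm r^{-1/2}$ in $\mathcal U$;
- $v_k^0$ and $v_k^1$ have the $n$ entries $\pm\sqrt{y_i^0}$ and $\pm\sqrt{y_i^1}$ in $\mathcal V$, with independent copies of $y^0,y^1$ for each unit;
- $D_k$ has $r$ entries $\pm a\sqrt w$ in $\mathcal V$.

Define
$$S_k=u_k^0(v_k^0)^\top+u_k^1(v_k^1)^\top,\qquad \Omega=I+\sum_k(S_k+S_k^\top)+\sum_{k\ne k'}S_kS_{k'}^\top .$$

**Step 2: spectral norms.** Let $U$, $V$ and $D$ have as columns all the $u_k^h$, all the $v_k^h$ and all the $D_k$, respectively. Consider one of these matrices, with deterministic bounds $B$ on its squared column norms and $b$ on its squared entries.

A squared row norm is a sum $Z$ of $m$ terms in $[0,b]$, one for each unit. By (9), each term has mean at most $4B/q$ given the other units. Hence $Ee^{Z/b}\le e^{2B/b}$. With probability at least $1-p^{-3}$, all squared row norms are therefore at most $2B+4b\ell$. Lemma 9, applied to the signs, then bounds the squared spectral norm by $C(B+b\ell)$.

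Using Lemma 8(a), we obtain an event $\mathcal E$ of probability $1-O(p^{-3})$ on which
$$\|U\|^2\|V\|^2\le C\varepsilon,\qquad a^2\|U\|^2+\|D\|^2\le C(a^2+\eta\ell)\to0 .$$
We have $\sum_kS_k=UV^\top$ and $\|\sum_kS_kS_k^\top\|\le\|U\|^2\|V\|^2$. So $\|\Omega-I\|\le1/4$ on $\mathcal E$ when $\varepsilon$ is small. The same bound holds after deleting any one unit.

**Step 3: the laws.** On $\mathcal E$, for $\mathbf h\in\{0,1\}^m$, define a day as follows. The source vectors $X_0,\dots,X_T$ are independent centered Gaussian vectors. The covariance of $X_t$ is $\Omega$ for $t<\tau$ and $I$ otherwise. At time $t\ge1$, the target of unit $k$ takes the value
$$Y_{k,t}=\beta_{k,t}^\top X_{t-1}+\epsilon_{k,t},\qquad \beta_{k,t}=au_k^{h_k}+h_k\mathbf 1\{t\le\tau\}D_k,$$
with independent $\epsilon_{k,t}\sim\mathcal N(0,1-\|\beta_{k,t}\|^2)$. All remaining variables are independent standard Gaussians. Outside $\mathcal E$, let the day be white noise.

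The nonzero rows of $A_t$ are the $s$-sparse vectors $\beta_{k,t}$. By Step 2, $\|A_t\|\to0$, and the covariance of the day has its spectrum in $[1/2,2]$. For $\mathbf h=\mathbf 0$ there is no switch. For $\mathbf h=\mathbf 1$ and $\tau<T$, on $\mathcal E$, there is a single switch at $\tau$, and
$$p^{-1}\|A_{\tau+1}-A_\tau\|_F^2=ma^2rw/p\ge c\delta^\star ,$$
where $c$ depends on $\varepsilon$ and $T$.

Let $\mathbf P_{\mathbf h}$ be the law of the $n$ days, averaged over the layout, weights and signs. We claim that if $\mathbf h$ and $\mathbf h'$ differ in one coordinate, then
$$\operatorname{TV}(\mathbf P_{\mathbf h},\mathbf P_{\mathbf h'})\le(\sqrt\varepsilon+o(1))/q, \tag{10}$$
uniformly in $\mathbf h$ and in the coordinate.

**Step 4: reduction to one unit in white noise.** Let $k$ be that coordinate and write $h=h_k$. Condition on all the other units. Let $\Gamma$ be the matrix $\Omega$ with unit $k$ deleted. Since $S_kS_{k'}=0$ for all $k'$,
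$$\Omega=\Gamma+S_k\Gamma+\Gamma S_k^\top. \tag{11}$$

The restriction of $\Gamma$ to the sources of unit $k$ is the identity. Indeed, a nonzero entry of $S_{k'}$ there would give a 4-cycle. A nonzero entry of $S_{k'}S_{k''}^\top$ would give a 4-cycle if diagonal and a 6-cycle otherwise. Consequently $S_k\Gamma\beta=0$ for $\beta=\beta_{k,t}$, and
$$\Omega\beta=\Gamma(\beta+av_k^h),\qquad\beta^\top\Omega\beta=\|\beta\|^2. \tag{12}$$

We now define an auxiliary Gaussian day. For $t=1,\dots,T$, it has two vectors $x_t,x_t'$ indexed by the sources. It also has one variable at each section of $\mathcal Y$ not used by the other units, and $Y_{k,t}$ denotes the one at the target of unit $k$. All these variables are standard, and the only other nonzero covariances are
$$E[x_tx_t'^\top]=4\cdot\mathbf 1\{t\le\tau\}S_k,\qquad E[x_t'Y_{k,t}]=2\big(\beta_{k,t}+\mathbf 1\{t\le\tau\}av_k^h\big).$$
Write the full covariance as $I+R$. By Lemma 8(a), $\|R\|\le4\sqrt\varepsilon+o(1)\le1/2$.

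Put $\Gamma_t=\Gamma$ for $t\le\tau$ and $\Gamma_t=I$ otherwise. With independent noises $\zeta_t$, set
$$X_{t-1}=\tfrac12(x_t+\Gamma_tx_t')+\zeta_t,\qquad\zeta_t\sim\mathcal N\big(0,\Gamma_t-\tfrac14(I+\Gamma_t^2)\big).$$
This covariance is nonnegative when $\|\Gamma-I\|\le1/4$; otherwise define the map arbitrarily. Then generate the targets of the other units and the remaining variables as in Step 3.

For $t\le\tau$, this construction gives $\operatorname{Cov}(X_{t-1})=\Gamma+S_k\Gamma+\Gamma S_k^\top$ and $\operatorname{Cov}(X_{t-1},Y_{k,t})=\Gamma(\beta_{k,t}+av_k^h)$. For $t>\tau$, it gives $I$ and $\beta_{k,t}$. By (11) and (12), the resulting day has exactly the law of Step 3 on $\mathcal E$.

This randomized map depends neither on unit $k$ nor on $h$. Let $\mathbf Q_h$ be the law of $n$ auxiliary days, averaged over unit $k$. Up to an error $2P(\mathcal E^c)=O(p^{-3})$, it suffices to prove (10) for $\mathbf Q_0$ and $\mathbf Q_1$, uniformly in the other units.

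**Step 5: only pairs of sections matter.** Let $\mathbf Q$ be the law with $R=0$, viewed as a product measure over sections. For fixed $R$, write the orthogonal Hoeffding decomposition of the likelihood ratio as $\sum_F\mathcal L_F$, where $F$ ranges over sets of sections. Each section has a standard marginal law, so singletons contribute zero. Also, $\mathcal L_F=0$ unless $F$ is contained in the set $\mathcal K$ of sections of unit $k$.

Let $R_F$ be the restriction of $R$ to the variables carried by $F$. The squared entries of $\beta_{k,t}+av_k^h$ are at most $\eta$. For either pair $(u,v)$ in $S_k$, we have $\|u_F\|^2\le\min(1,|F|/r)$, and Lemma 8(b) gives $\|v_F\|^2\le|F|\eta+2a^2$. Hence $\|u_F\|^2\|v_F\|^2\le3|F|\eta$. It follows that the squared entries of $R_F$ sum to at most $200T|F|\eta$.

The component $\mathcal L_F$ is an orthogonal projection of the marginal likelihood ratio on $F$. By Lemma 10,
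$$\|\mathcal L_F\|^2_{L^2(\mathbf Q)}\le e^{200T|F|n\eta}\le p^{|F|/50}.$$
By (9), $P(F\subset\mathcal K)\le(2K/q)^{|F|}$. Moreover $\sum_{|F|=j}P(F\subset\mathcal K)\le K^j$. Writing $E_h$ for the average over unit $k$, we get
$$\sum_{|F|\ge3}\|E_h\mathcal L_F\|^2\le\sum_{|F|\ge3}P(F\subset\mathcal K)^2p^{|F|/50}\le\sum_{j\ge3}\Big(\frac{2K^2p^{1/50}}q\Big)^j=o(q^{-2}). \tag{13}$$
The last step uses $K^2\le9p^{2/7}$ and $3(1-2/7-1/50)>2$.

**Step 6: the pairs.** For two sources, or two sections of $\mathcal Y$, the matrix $R_F$ does not depend on $h$. For a pair in $\mathcal Y\times\mathcal U$, its law does not depend on $h$, because $u_k^0$ and $u_k^1$ are exchangeable given the target.

There remain the pairs $F\in\mathcal Y\times\mathcal V$. Let $\pi_F$ be the probability that $F$ consists of the target and a specified $\mathcal V$-slot. By symmetry it is the same for all such slots. We have $\sum_F\pi_F=1$, and so $\sum_F\pi_F^2\le4/q^2$ by (9).

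On such a pair, $\mathcal L_F=\phi_x$, where $1+\phi_x$ is the likelihood ratio of $n\tau$ standard Gaussian pairs with correlation $x$. Here $x$ is the relevant entry of $2(hD_k+av_k^h)$. By Lemma 10,
$$\langle\phi_x,\phi_{x'}\rangle=(1-xx')^{-n\tau}-1=\sum_{j\ge1}\binom{n\tau+j-1}{j}(xx')^j .$$
The random signs remove the odd powers. With $\Delta_j$ as in Lemma 8(c),
$$\sum_{|F|=2}\|E_1\mathcal L_F-E_0\mathcal L_F\|^2=\sum_F\pi_F^2\sum_{j\ge1}\binom{n\tau+2j-1}{2j}(4a^2)^{2j}\Delta_j^2\le\frac{4\varepsilon}{q^2}.$$
Together with (13), this bounds the $L^2(\mathbf Q)$ distance between the densities of $\mathbf Q_0$ and $\mathbf Q_1$ by $(2\sqrt\varepsilon+o(1))/q$. This proves (10).

**Step 7: conclusion.** Changing the $m$ coordinates one at a time gives $\operatorname{TV}(\mathbf P_{\mathbf 0},\mathbf P_{\mathbf 1})\le\sqrt\varepsilon/4+o(1)$. Conditioning the priors on $\mathcal E$ changes this bound by $o(1)$.

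Take two independent such networks, one with $\tau=t_0$ and one with $\tau=t_1$, and fill the remaining $p-6q$ sections with white noise. Under hypothesis $j\in\{0,1\}$, use $\mathbf h=\mathbf 1$ in the network with $\tau=t_j$ and $\mathbf h=\mathbf 0$ in the other. The laws under hypothesis $j$ belong to $\mathcal P(c\delta^\star)$ and have $t^\star=t_j$.

The two mixtures are within $\sqrt\varepsilon/2+o(1)$ in total variation. Every estimate therefore has maximal error at least $1/2-\sqrt\varepsilon/4-o(1)$. Choose $\varepsilon$ small enough. ∎

## Appendix B. Intermediate results

**Lemma 7.** *Let $\xi^{(1)},\dots,\xi^{(N)}$, $N\ge4$, be independent copies of a $p\times p$ matrix $\xi$ with mean $\Theta$. Suppose that $\|\Theta\|\le1$ and that $\operatorname{Var}\langle G,\xi\rangle\le C\|G\|_F^2$ for all $G$. Then the statistic $\Phi$ in (2) satisfies*
$$E\Phi\asymp\sum_{k,l}\psi(N\Theta_{kl}^2),\qquad\operatorname{Var}\Phi\le C'(p^2+Np),$$
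*where $\psi(y)=y^2/(1+y)$ and $C'$ depends only on $C$.*

*Proof.* An entry with mean $\theta\in[-1,1]$ contributes to $E\Phi$ the amount
$$\operatorname{Re}\Big(1+\frac{\mathrm i\theta}{\sqrt N}\Big)^N-1+\frac{(N-1)\theta^2}2=\sum_{j\ge2}(-1)^j\binom N{2j}\Big(\frac{\theta^2}N\Big)^j .$$
Put $y=N\theta^2$. If $y\le15$, the terms on the right alternate in sign and each is at most half the previous one in size, so the sum is of order $y^2$. If $y>15$, the first two terms on the left total at most $1+e^{1/2}<y/5$ in absolute value, while the third lies in $[3y/8,y/2]$. This proves the first claim.

For the variance, index the entries by $\alpha$ and expand around their means $\theta_\alpha$:
$$\Phi-E\Phi=\sum_{\emptyset\ne I\subset\{1,\dots,N\}}\ \sum_\alpha c_{|I|}(\theta_\alpha)\prod_{i\in I}(\xi_\alpha^{(i)}-\theta_\alpha),$$
where
$$c_j(\theta)=\operatorname{Re}\Big[\Big(\frac{\mathrm i}{\sqrt N}\Big)^j\Big(1+\frac{\mathrm i\theta}{\sqrt N}\Big)^{N-j}\Big]+\mathbf 1\{j=1\}\frac{(N-1)\theta}N+\frac{\mathbf 1\{j=2\}}N .$$
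The power $(1+\mathrm i\theta/\sqrt N)^{N-j}$ has modulus at most $e^{1/2}$ and an argument at most $\sqrt N|\theta|$ in size. Hence $|c_1(\theta)|\le3|\theta|$, and $|c_j(\theta)|\le3N^{-j/2}$ for $j\ge2$.

Let $\mathsf K$ be the covariance matrix of the $p^2$ entries, so that $\|\mathsf K\|\le C$. Terms with different sets $I$ are uncorrelated, and therefore
$$\operatorname{Var}\Phi=\sum_{j\ge1}\binom Nj\sum_{\alpha,\alpha'}c_j(\theta_\alpha)c_j(\theta_{\alpha'})(\mathsf K_{\alpha\alpha'})^j .$$
The term $j=1$ is at most $9NC\|\Theta\|_F^2\le9CNp$. For $j\ge2$, we have $\sum_{\alpha,\alpha'}|\mathsf K_{\alpha\alpha'}|^j\le C^{j-2}\|\mathsf K\|_F^2\le C^jp^2$. The $j$-th term is thus at most $9C^jp^2/j!$. Sum over $j$. ∎

**Lemma 8.** *Assume the growth conditions of Proposition 6 and use the notation (8), with $\varepsilon\le10^{-4}/T$. There is $c=c(\varepsilon,T)>0$ such that, for large $n$, there exist numbers $w,b\in(0,1/r]$ and $B>0$ with $a^2rw\ge c\delta^\star$, and random vectors $y^0,y^1\in[0,b]^n$, with the following properties.*

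*(a) $\sum_iy_i^h\le B$ for $h=0,1$, and $(1+\ell/r)(B+b\ell)\le\varepsilon$.*

*(b) $\sum_iy_i^h\mathbf 1\{y_i^h>\eta\}\le2a^2$ for $h=0,1$.*

*(c) With $\Delta_j=rw^j+E\sum_i(y_i^1)^j-E\sum_i(y_i^0)^j$,*
$$\chi:=\sum_{j\ge1}\binom{nT+2j-1}{2j}(4a^2)^{2j}\Delta_j^2\le\varepsilon .$$

*Proof.* Let $c_0$ be small in terms of $\varepsilon$ and $T$, and put $z=4nTa^2w$. The binomial coefficient in (c) is at most $(nT)^{2j}$. So if $z\le1/2$, $|\Delta_j|\le rw^j$ for all $j$, and $\Delta_j=0$ for $j<j_0$, then
$$\chi\le2r^2z^{2j_0}. \tag{14}$$

*Case 1: $s^2\ell^3\le n$.* Here $\delta^\star\le2\sqrt s/n$. Take $w=c_0/(na^2\sqrt r)$, so that $a^2rw=c_0\sqrt r/n$. Put
$$B=rw=\frac{c_0}{\varepsilon\ell\sqrt r},\qquad b=B/n,\qquad y_i^0=b,\qquad y_i^1=0 .$$
The product in (a) is at most $4c_0/\varepsilon$. Property (b) holds because $b\le\eta$. Finally, $\Delta_1=0$ and $0\le\Delta_j\le rw^j$, so (14) gives $\chi\le2(4Tc_0)^4$.

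*Case 2: $s^2\ell^3>n$.* The growth condition forces $s\ell^9\le n$. Thus $s>\ell^6$, $a\le\ell^{-4}$ and $\delta^\star\le2\rho^{3/2}$. Take $w=c_0a/r=c_0\eta/a$. Then $\eta\le w\le1/r$ and $a^2rw=c_0a^3\ge c\delta^\star$.

Let $\Lambda f$ be the value at $w$ of the affine function that agrees with $f$ at $\eta/2$ and $\eta$. Then $\Lambda$ is a signed measure on these two points, with total variation at most $4w/\eta$.

We next define a signed measure $\sigma$ on the interval $\mathcal I=[\eta/2,1/r]$, whose length is at least $1/(2r)$. If $ra^2<1$, put $\sigma=0$. Otherwise let $J=\lceil\ell\rceil$. For a polynomial $f$ of degree at most $J$, the interpolation remainder and Lemma 11 give
$$|f(w)-\Lambda f|\le\tfrac12w^2\sup_{\mathcal I}|f''|\le8J^4(rw)^2\sup_{\mathcal I}|f| .$$
The Hahn–Banach and Riesz theorems provide $\sigma$, with total variation $\|\sigma\|\le8J^4(rw)^2$, such that $f(w)=\Lambda f+\sigma f$ for all these polynomials. In both situations, $rw\|\sigma\|\le128c_0^3\ell^4a^3\le a^2$.

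Define $\nu(dy)=rw\,y^{-1}(\Lambda+\sigma)(dy)$, with Jordan decomposition $\nu=\nu_0-\nu_1$. Then
$$\int y\,d|\nu|\le4c_0^2+a^2,\qquad\int_{y>\eta}y\,d|\nu|\le a^2,\qquad|\nu|(\mathcal I)\le\frac{2(4c_0^2+a^2)}\eta\le n .$$
Write $\nu_h$ as the image of Lebesgue measure on $(0,\nu_h(\mathcal I))$ under a nonincreasing function $f_h$, extended by zero. With $\upsilon$ uniform on $(0,1)$, put $y_i^h=f_h(i-1+\upsilon)$. For every nondecreasing $\varphi$ with $\varphi(0)=0$,
$$E\sum_i\varphi(y_i^h)=\int\varphi\,d\nu_h,\qquad\sum_i\varphi(y_i^h)\le\varphi(1/r)+\int\varphi\,d\nu_h .$$
Since $\ell/r\to0$, property (a) holds with $b=1/r$ and $B=4c_0^2+a^2+1/r$. The sum in (b) vanishes if $ra^2<1$, and is at most $1/r+a^2\le2a^2$ otherwise.

For (c), note that $\Delta_j=rw\{f(w)-\Lambda f-\sigma f\}$ with $f(y)=y^{j-1}$.

If $ra^2<1$, then $\Delta_1=\Delta_2=0$. Since $f$ is convex and nondecreasing, $0\le\Delta_j\le rw^j$. Moreover $z=4Tc_0\varepsilon a\ell\le a\ell$. By (14),
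$$\chi\le2r^2a^6\ell^6\le2a^2\ell^6\le2\ell^{-2}\to0 .$$

If $ra^2\ge1$, then $\Delta_j=0$ for $j\le J+1$. For all $j$, we have $|\Delta_j|\le r^{1-j}(rw+\int y\,d|\nu|)\le r^{1-j}$. Therefore
$$\chi\le r^2\sum_{i>2J}\binom{nT+i-1}{i}(4\eta)^i\le r^24^{-J}(1-8\eta)^{-nT}\le n^2p^{-1+16T\varepsilon}\to0 .\qquad∎$$

## Appendix C. Auxiliary results

**Lemma 9 (random signs).** *Let a matrix with at most $p$ rows and columns have entries $\pm b_{ij}$, with independent uniform signs. Let $\sigma$ be the largest Euclidean norm of a row or column, and let $\sigma_*=\max|b_{ij}|$. With probability at least $1-p^{-3}$, its spectral norm is at most $C(\sigma+\sigma_*\sqrt{\log p})$, for a universal $C$.*

The bound in expectation is Theorem 3.1 and Corollary 3.2 of Bandeira and van Handel (2016). The norm is a convex $\sigma_*$-Lipschitz function of the signs, so the deviation bound follows from Talagrand's convex concentration inequality (see Boucheron et al., 2013).

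**Lemma 10 (Gaussian likelihood ratios).** *Let $R,R'$ be symmetric with spectral norm at most $1/2$. Let $\mathcal L^R$ be the density of $\mathcal N(0,I+R)^{\otimes n}$ with respect to $\mathcal N(0,I)^{\otimes n}$. In the $L^2$ space of the latter measure,*
$$\langle\mathcal L^R,\mathcal L^{R'}\rangle=\det(I-RR')^{-n/2},\qquad\|\mathcal L^R\|^2\le e^{n\|R\|_F^2}.$$

The identity is a Gaussian integral. The inequality follows from $-\log(1-x)\le2x$ on $[0,1/4]$.

**Lemma 11 (Markov's inequality for polynomials).** *A polynomial $f$ of degree at most $J$ on an interval $\mathcal I$ satisfies $\sup_{\mathcal I}|f'|\le2J^2|\mathcal I|^{-1}\sup_{\mathcal I}|f|$.*
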